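# Exact First-Order Graph Shift Sensitivity Under Probabilistic Error Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sensitivity of a graph convolutional network (GCN) to topology errors is controlled by the spectral distance between the true and the perturbed graph shift operator. Wang, Ollila and Vorobyov bounded this distance for the adjacency matrix when edges are deleted and added at random. In this paper, we replace their bound by a deterministic formula that is exact up to a factor $1+o(1)$. It holds for every graph on $N$ nodes and every pair of error probabilities, provided that the distance exceeds $(\log N)^\gamma$ for a fixed $\gamma>1/3$. This range includes the critical scale $\sqrt{\log N}$, at which the mean error, the bulk of the noise and rare local clusters of errors all matter. We then reduce the formula to single-node conditions for small error probabilities, and evaluate these in closed form on regular graphs.

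**Index Terms**—Graph signal processing, probabilistic error model, spectral norm, Dyson equation, stability

## I. INTRODUCTION

A GCN propagates data by applying polynomials of a graph shift operator (GSO). Since the graph is usually estimated from data, the GSO contains errors, and stability results bound their effect through the spectral norm of the GSO error [1]. Such guarantees are only as accurate as the available estimate of that norm.

In the error model of [2], each edge is deleted with probability $\epsilon_1$ and each missing edge is added with probability $\epsilon_2$. Theorem 2 of [3] bounds the resulting adjacency error by a function of $N,\epsilon_1,\epsilon_2$ and the largest column length of the adjacency matrix. The journal version [4] uses the expected maximum number of errors at a node. Both bounds can have the wrong order of magnitude.

Random matrix theory gives better estimates. Dimension-free norm bounds for independent entries are proved in [5]. A two-sided estimate conjectured in [6] was approached in [7] and recently established for random signs [8] and for centered entries with regular moments [9]. These results determine the norm only up to a constant factor.

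The leading constant is known in more restricted settings. The largest eigenvalue of the Erdős–Rényi (ER) graph is found in [10], and its outliers at logarithmic degree in [11], [12]. For a stochastic variance profile and a mean of fixed rank, [13] locates the extreme eigenvalues above the critical scale. For general means and variances, [14], [15] compare the norm with that of a free operator, which is given by Lehner's formula [16]. When the norm is of the order of the noise, that comparison needs row variances much larger than $\log^4N$. At the critical scale the free value can be wrong (Section IV-B).

In this paper, we determine the leading constant for all graphs and error probabilities, through the critical scale and below it (Theorem 1). Thus no upper bound in this range can improve on ours by a fixed factor. We then identify when the free value suffices (Corollary 1) and simplify the formula for rare errors (Theorem 2 and Corollary 2).

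The proofs borrow several devices. Splitting a vector by the size of its entries goes back to [17], and union bounds over connected sets are used in [18], [7]. We also use Lindeberg replacement for a smoothed maximum [19] and resolvent expansions in the spirit of [20]. Our disjoint test vectors play the role of the max–min term in [6].

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\circ$ is the Hadamard product, $J$ is the all-ones matrix, and $e_i$ is a coordinate vector. The semidefinite order is $\preceq$. For a node set $S$, $B_{S^c}$ is the principal submatrix of $B$ outside $S$. Vectors and matrices indexed by a subset are padded with zeros when needed.

## II. PRELIMINARIES

### A. Graph Filter

Consider a simple undirected graph on $N\ge2$ nodes, with adjacency matrix $A$ as its GSO. A graph filter is a polynomial $h(A)=\sum_kh_kA^k$. The distance to a perturbed GSO $\hat A$ is $d(\hat A,A)=\|\hat A-A\|$.

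### B. Probabilistic Graph Error Model

The error $X=\hat A-A$ is symmetric with zero diagonal, and

$$X_{ij}=(1-2A_{ij})\,\xi_{ij},\qquad i<j. \tag{1}$$

The $\xi_{ij}$ are independent Bernoulli variables, with mean $p_{ij}=\epsilon_1$ on edges and $p_{ij}=\epsilon_2$ on non-edges. We use the symmetric zero-diagonal matrices

$$\Xi=(\xi_{ij}),\quad P=(p_{ij}),\quad V=(p_{ij}(1-p_{ij})),\quad M=\mathbb EX,\quad W=X-M.$$

There are $\bar p,\bar v\in[0,1]$ such that

$$\|P-\bar pJ\|\le\|M\|+1,\qquad\|V-\bar vJ\|\le\|M\|+1. \tag{2}$$

Indeed, suppose $\epsilon_1+\epsilon_2>0$. A matrix equal to $b_1\in[0,\epsilon_1]$ on edges and $b_2\in[0,\epsilon_2]$ on non-edges can be written as

$$\frac{b_1\epsilon_2+b_2\epsilon_1}{\epsilon_1+\epsilon_2}(J-I)+\frac{b_2-b_1}{\epsilon_1+\epsilon_2}M.$$

### C. Dyson Equation

Call a diagonal matrix $\Sigma$ on $S^c$ *feasible* for $(S,\lambda)$ if

$$C=(\lambda I-M)_{S^c}-\Sigma\succ0,\qquad\Sigma_{ii}\ge\sum_{j\notin S}V_{ij}[C^{-1}]_{jj}\quad(i\notin S). \tag{3}$$

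The last sum is increasing in $\Sigma$. Hence, if a feasible matrix exists, iterating that sum from $\Sigma=0$ converges to the least feasible matrix $\Sigma_S(\lambda)$. It satisfies (3) with equality, which is the matrix Dyson equation with the nodes of $S$ removed. Let $Z_S(\lambda)$ be the corresponding $C^{-1}$, with $Z_S=0$ if $S^c$ is empty.

Feasibility persists as $\lambda$ grows, and both $\Sigma_S$ and $Z_S$ decrease. Since $(C_{S^c})^{-1}\preceq(C^{-1})_{S^c}$ for $C\succ0$, a feasible matrix for $(\emptyset,\lambda)$ restricts to one for every $(S,\lambda)$.

The same definitions apply to $-X$, with $-M$ in place of $M$. Let $\Lambda_0$ be the infimum of those $\lambda$ for which $(\emptyset,\lambda)$ admits a feasible matrix for each sign. This is a Lehner-type formula for the free value.

## III. MAIN RESULTS

For $\lambda>\Lambda_0$ and a fixed unit vector $u$ with support $S$, define

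$$T_\lambda(u)=u^TXu+(Xu)^TZ_S(\lambda)(Xu). \tag{4}$$

This scalar is a quadratic polynomial, with deterministic coefficients, in the errors that touch $S$. Let $\Lambda=\Lambda(A,\epsilon_1,\epsilon_2)$ be the infimum of all $\lambda>\Lambda_0$ such that, for both $X$ and $-X$,

$$\sum_\alpha\mathbb P\big(T_\lambda(u_\alpha)\ge\lambda\big)\le\frac12 \tag{5}$$

for every family of unit vectors $u_\alpha$ with pairwise disjoint supports. By monotonicity, (5) holds for all $\lambda>\Lambda$.

**Theorem 1.** *Fix $\gamma>1/3$ and $\delta>0$. There are $N_0$ and $c>0$, depending only on $\gamma$ and $\delta$, such that for every graph on $N\ge N_0$ nodes and all $\epsilon_1,\epsilon_2\in[0,1]$,*

$$|\mathbb E\,d(\hat A,A)-\Lambda|\le\delta R,\qquad\mathbb P\big(|d(\hat A,A)-\Lambda|>\delta R\big)\le e^{-cR^2}, \tag{6}$$

*where $R=\max\{\Lambda,(\log N)^\gamma\}$.*

*Proof.* See Appendices A–C.

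Theorem 1 separates two effects. The mean error and the typical noise act through the Dyson equation. An unusual cluster of errors acts through (4), and (5) asks whether the graph offers enough separate places for such a cluster to occur.

The restriction on the scale is mild. Suppose that $\epsilon_2\ge1/(N\log N)$ and the average degree is at most $N/4$. By the second-moment method, some node then gains at least a constant times $\log N/\log\log N$ edges with high probability. The distance is at least the square root of this number, so $d(\hat A,A)/\Lambda\to1$ in probability.

The proof uses only (2) and the fact that the entries are independent Bernoulli variables with fixed signs. If all signs agree, (2) holds with $\bar p=\bar v=0$ for any $p_{ij}$. Theorem 1 therefore also gives the largest eigenvalue of a random graph with arbitrary independent edge probabilities.

### A. Case 1: Distances Above the Critical Scale

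**Corollary 1.** *For an absolute constant $K$, we have $\Lambda_0\le\Lambda\le\Lambda_0+K\sqrt{\log N}$. Hence $d(\hat A,A)/\Lambda_0\to1$ in probability whenever $\Lambda_0/\sqrt{\log N}\to\infty$.*

*Proof.* See Appendix D.

Local clusters thus have no first-order effect above the scale $\sqrt{\log N}$. Section IV-B shows that this threshold is sharp.

### B. Case 2: Rare Errors

Let $\Lambda_1$ be the infimum of all $\lambda$ for which some $g\in(0,\infty)^N$ satisfies

$$\max_i\Big(\frac1{g_i}+[Pg]_i\Big)\le\lambda,\qquad\operatorname{diag}(Pg)\pm M\preceq\lambda I,\qquad\sum_i\mathbb P\big([\Xi g]_i>\lambda\big)\le\frac34. \tag{7}$$

**Theorem 2.** *If $\max\{\epsilon_1,\epsilon_2\}\le\exp(-(\log N)^{1/3})$, then Theorem 1 holds with $\Lambda_1$ in place of $\Lambda$.*

*Proof.* See Appendix E.

Here the only random quantities are weighted error counts at single nodes. On a regular graph the weights can be eliminated.

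**Corollary 2.** *Let the graph be regular, let $Y$ be the number of errors at one node, and let $\bar d=\mathbb EY>0$. Let $\Delta$ be the least integer with $N\,\mathbb P(Y>\Delta)\le3/4$. Then*

$$\Lambda_1=w+\frac{\bar d}w,\qquad w=\sqrt{\max\{\bar d,\ \|M\|^2,\ \Delta-\bar d\}}. \tag{8}$$

*Proof.* See Appendix E.

The three branches have familiar forms: the semicircle edge, the outlier of a spiked matrix [13], [15], and the high-degree outlier of an ER graph [11], [12]. No rank assumption on $M$ is needed in (8).

### C. The Stability of Graph Filters

Expanding $(A+X)^k$ and applying Theorem 1 gives, with probability at least $1-e^{-cR^2}$,

$$\|h(\hat A)-h(A)\|\le\sum_{k\ge1}|h_k|\big((\|A\|+\Lambda+\delta R)^k-\|A\|^k\big). \tag{9}$$

For filters of degree one the left side equals $|h_1|\,d(\hat A,A)$, so their sensitivity is determined to first order.

## IV. ANALYTICAL EXAMPLES

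### A. Comparison with the Earlier Bounds

Take a $k$-regular graph with $N^{1/3}\le k\le N^{1/2}$. Let deletions and additions balance, so that $k\epsilon_1=(N-1-k)\epsilon_2=\bar d/2$, and let $\bar d=b\log N$ with $b$ fixed.

Let $\nu$ be the norm of $A$ on the vectors with zero sum. Then $\|M\|=\bar d\nu/(2k)+o(1)$. Binomial tail estimates give $\Delta/\bar d\to\alpha$, where $\alpha>1$ solves $b(\alpha\log\alpha-\alpha+1)=1$. If $\nu\sqrt{\bar d}/(2k)\to\beta$, then in probability

$$\frac{d(\hat A,A)}{\sqrt{\bar d}}\to t+\frac1t,\qquad t=\max\{1,\beta,\sqrt{\alpha-1}\}.$$

In this example the bound of [3] grows as a power of $N$, and the bound of [4] has order $\log N$.

### B. Effect of Error Clusters

Take disjoint cliques of size $k\sim\sqrt{\log N}$, with $\epsilon_1=1/2$ and $\epsilon_2=0$. Since $(N/k)2^{-k(k-1)/2}\to\infty$, some clique is deleted entirely with high probability. The distance is then $k-1$, so $\Lambda\sim k$.

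In contrast, $\Sigma=\sqrt k\,I$ and $g_i=1/\sqrt k$ show that $\Lambda_0$ and $\Lambda_1$ are at most $k/2+O(\sqrt k)$. The free value and the single-node conditions therefore cannot replace (5) in general.

## V. CONCLUSION AND DISCUSSION

We determined the adjacency distance under the probabilistic error model to first order, uniformly over graphs and error probabilities. We do not claim exactness for distances of order $(\log N)^{1/3}$ or smaller, nor an efficient algorithm for (5) in full generality. These questions remain open, as does the analogue for the normalized adjacency matrix.

## APPENDIX A: CONVENTIONS AND TOOLS

We use four known inequalities.

**(F1)** [21] If $f$ is a convex $\ell$-Lipschitz function of independent variables in $[0,1]$, then $\mathbb P(|f-\operatorname{Med}f|\ge t)\le4e^{-t^2/(4\ell^2)}$.

**(F2)** [22] Let $f$ be a function of independent variables $\xi_e$, and let $f^{(e)}$ be its value after resampling $\xi_e$. If $\sum_e\mathbb E[(f-f^{(e)})_+^2\mid\xi]\le v$ always, then $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/(4v)}$.

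**(F3)** [23] Let $Y$ be a finite maximum of sums $\sum_ef_e(\xi_e)$ of independent centered terms. If $|f_e|\le b$ and each sum has variance at most $\sigma^2$, then $\mathbb P(Y\ge\mathbb EY+t)\le\exp(-t^2/(2\sigma^2+4b\,\mathbb EY+3bt))$.

**(F4)** [24] Consider two centered Gaussian vectors of length $n$. If their mean squared increments differ by at most $\varepsilon$, their expected maxima differ by at most $\sqrt{\varepsilon\log n}$. If the increments of one dominate those of the other, so does its expected maximum.

Assume $\delta<1/10$, and fix $0<\eta\le1/100$ with $1/\gamma\le3-10\eta$. Put

$$L=\max\{\mathbb E\|X\|,(\log N)^\gamma\},\qquad\theta=\delta L,$$

so that $\log N\le L^{3-10\eta}$. All limits are as $N\to\infty$. The constants $c,K>0$ and all implied constants and rates depend only on $\gamma,\delta$. We prove

$$\Lambda-5\theta\le\mathbb E\|X\|\le\Lambda+3\theta. \tag{10}$$

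Since $\|X\|$ is convex and $\sqrt2$-Lipschitz in $\xi$, Theorem 1 follows from (10) and (F1) after decreasing $\delta$.

We have $\sum_jp_{ij}=\mathbb E\|Xe_i\|^2\le\mathbb E\|X\|^2$. Together with (F1) and (2), this gives

$$\|M\|\le L,\qquad\sum_jp_{ij}\le2L^2,\qquad\bar p,\bar v\le3L^2/N. \tag{11}$$

With primes denoting independent copies, $\mathbb E\|\Xi-P\|\le\mathbb E\|\Xi-\Xi'\|=\mathbb E\|X-X'\|\le2L$. Hence, with probability $1-o(1)$,

$$\|X\|\le2L,\qquad\|W\|\le3L,\qquad\|\Xi-P\|\le3L. \tag{12}$$

Let $H$ be the graph with adjacency matrix $\Xi$. On (12), its degrees are at most $4L^2$.

The *weight* of a tree $F$ on a subset of the nodes is $\mathbb P(F\subset H)=\prod_{e\in F}p_e$. There are at most $4^{k-1}$ rooted tree shapes with $k$ nodes. By (11), the $k$-node trees through a given node thus have total weight at most $(8L^2)^{k-1}$. If each node also carries one of at most $L^5$ labels, then

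$$\text{the labelled trees with at most $k$ nodes through a given node have total weight}\le L^{8k}. \tag{13}$$

Finally, put $r=2\lceil\log^8L\rceil$, $k_0=\lfloor rL^{2-\eta}\rfloor$ and

$$\mathcal Q=\{0\}\cup\{\pm e^{-k/L}:k=0,\dots,\lfloor L^4\rfloor\}.$$

## APPENDIX B: THE UPPER BOUND IN THEOREM 1

Fix $\lambda\le2L$ for which $(\emptyset,\lambda)$ admits a feasible matrix, and let $\lambda'=\lambda+2\theta$. Given $S$, in this appendix we write

$$\Sigma=\Sigma_S(\lambda),\qquad C=(\lambda'I-M)_{S^c}-\Sigma,\qquad Z=C^{-1}.$$

Then $\|Z\|\le1/\theta$, both $\|C\|$ and $\|\Sigma\|$ are $O(L)$, and $\Sigma_{ii}\ge\sum_jV_{ij}Z_{jj}$ for $i\notin S$. The main step reduces the largest eigenvalue to a vector supported in a small tree.

**Proposition 1.** *With probability $1-o(1)$, there is a nonzero $u\in\mathcal Q^N$ with $\|u\|\le1$, whose support $S$ lies in a tree of $H$ with at most $k_0$ nodes, such that*

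$$\lambda_{\max}(X)-\lambda'\le u^T(X-\lambda'I)u+u^TXZXu+o(L). \tag{14}$$

### 1) An ordered near-maximizer

**Lemma 1.** *On (12), there is $x\in\mathcal Q^N$ with $1-1/L\le\|x\|\le1$ and $x^TXx\ge\lambda_{\max}(X)-o(L)$, whose support has an ordering $v_1,\dots,v_n$ such that:*

1. *each $v_i$ with $i>1$ is within $H$-distance $r$ of an earlier node;*
2. *$x_{v_i}^2\le4/i$;*
3. *$n\|x\|_\infty^2\le\exp(O(\log^3L))$.*

*Proof.* Deleting entries that carry a fraction $t\le1/2$ of the squared norm changes a Rayleigh quotient by $O(L\sqrt t)$.

Start with a top unit eigenvector $x$. Put $D=4L^2$ and $Q=\lceil\log^2L\rceil$, and place each support node $i$ in layer $\lfloor\log_D(1/|x_i|)\rfloor$. Delete the lightest residue class of layers modulo $Q$. The remaining layers form consecutive blocks, and entries in different blocks differ in magnitude by a factor at least $D$. Edges between blocks therefore contribute at most $2$ to the quadratic form. Keep the block with the largest Rayleigh quotient. The loss is $O(L/\log L)$, and the remaining nonzero magnitudes are within a factor $D^Q$ of each other.

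Now let $B=\{i:|x_i|\ge\|x\|_\infty/2\}$. For some $1\le k\le r/2$, the nodes at distance exactly $k$ from $B$ carry a fraction at most $2/r$ of the squared norm. Delete them. What remains splits into pieces with no edges between them. These are the part at distance greater than $k$, and the parts on the components of the subgraph induced by the nodes at distance less than $k$.

Keep the piece with the largest Rayleigh quotient. If it is the distant part, repeat this step. Each repetition at least halves the largest entry, so there are $O(\log^3L)$ repetitions. Their total loss is $O(L/\log L)$.

In the final component, every node is within distance $k-1$ of a node of $B$ in that component. These nodes of $B$ can therefore be ordered so that each is within distance $2k-1\le r$ of an earlier one. List them first, followed by the rest of the support in decreasing order of magnitude. Every entry is at most twice each earlier entry in magnitude. After normalization, all three properties hold.

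Finally, round the magnitudes down to $\mathcal Q$. This is possible because they are at least $D^{-Q}N^{-1/2}$. It moves $x$ by at most $1/L$ and preserves the three properties. ∎

### 2) Entries of intermediate size

In Lemmas 2 and 3, assume $N>L^{2-\eta}$ and put $s=\lfloor L^{2-6\eta}\rfloor$ and $N_*=\lfloor NL^{-4\eta}\rfloor$. For $s\le m\le N_*$, let

$$\rho=L+L^2\sqrt{m/N},\qquad\kappa=L^\eta\rho\le2L^{2-\eta}.$$

If $|B|\le m$, then (2) and (11) give $\|P1_B\|=O(\rho\sqrt m)$. On (12), the same bound holds for $\|(\Xi+P)1_B\|$.

Let $S\subset U$, $|U|\le m$ and $B\subset U\setminus S$. Let $z$ be supported on $B$, with $\|z\|_\infty^2\le8/m$. For $j\notin U$, define

$$w_j=[Wz]_j,\qquad t_j=\sum_{i\in B}(\xi_{ij}+p_{ij}),\qquad h_j=w_j\min\{1,(2-t_j/\kappa)_+\}. \tag{15}$$

**Lemma 2.** *Fix these data, a vector $a$ and a set $F$ of at most $rm$ pairs. Conditionally on $F\subset H$, with probability at least $1-N^{-4}L^{-8rm}$,*

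$$\|Z^{1/2}(a+h)\|\le\big(a^TZa+z^T\Sigma z\big)^{1/2}+L^{1/2-\eta/4}.$$

*Proof.* First work without conditioning. The $w_j$ are independent and centered, so

$$\mathbb E\|Z^{1/2}(a+w)\|^2\le a^TZa+z^T\Sigma z.$$

Put $\mu_j=[P1_B]_j$. Then $\mathbb Ew_j^2\le8\mu_j/m$, and expanding the product gives $\mathbb E[w_j^2t_j]\le(2\mu_j+1)\mathbb Ew_j^2$. Therefore

$$\mathbb E\|w-h\|^2\le\frac1\kappa\sum_j\mathbb E[w_j^2t_j]\le\frac8{m\kappa}\sum_j(2\mu_j^2+\mu_j)=O(\rho^2/\kappa)=O(\kappa).$$

Since $|w_j|\le\|z\|_\infty t_j$, we have $|h_j|\le2\kappa\|z\|_\infty$. Changing one $\xi_{ij}$ changes $h_j$ by at most $4\|z\|_\infty$, and has no effect if $t_j>2\kappa+1$. If $k_j$ pairs of $F$ join $j$ to $B$, forcing them to be errors changes $h_j$ by $O(\|z\|_\infty\min\{k_j,\kappa\})$. Thus $h$ moves by $O(\sqrt{r\kappa})$. The conditional mean of $f=\|Z^{1/2}(a+h)\|$ is consequently at most

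$$(a^TZa+z^T\Sigma z)^{1/2}+O(\sqrt{r\kappa/L}),$$

and the last term is $o(L^{1/2-\eta/4})$.

As a function of $h$, $f$ is convex and has a subgradient $y$ with $\|y\|^2\le1/\theta$. Resampling $\xi_{ij}$ changes that variable with probability at most $\xi_{ij}+p_{ij}$. The sum in (F2) is therefore at most

$$\sum_j16\,y_j^2\|z\|_\infty^2\,t_j1_{\{t_j\le2\kappa+1\}}=O(\kappa/(mL)).$$

The failure probability is at most $e^{-E_m}$, where

$$E_m=cL^{-3\eta/2}\min\{mL,\sqrt{mN}\}.$$

Since $m\le N_*$, we have $E_m\ge cmL^{\eta/2}\gg rm\log L$. Since $m\ge s$, we also have $E_m\ge c\min\{L^{3-8\eta},\sqrt N\}\gg\log N$. ∎

### 3) The smallest entries

Let $S\subset U$ with $|U|=N_*$. Let $\mathcal Z$ consist of all $z\in\mathcal Q^N$ that vanish on $U$ and satisfy $\|z\|\le1$ and $\|z\|_\infty^2\le4L^{4\eta}/N$.

**Lemma 3.** *Fix $y_0$ on $U\setminus S$ with $\|y_0\|\le1$, and $a$ on $S^c$ with $a^TZa\le KL$. Put*

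$$\psi(z)=2(y_0+z)^Ta-(y_0+z)^TC(y_0+z)-z^T\Sigma z.$$

*With probability at least $1-\exp(-cNL^{-2\eta})$,*

$$\max_{z\in\mathcal Z}\big(z^TWz+\psi(z)\big)\le a^TZa+o(L).$$

*Proof.* We have $\|a\|=O(L)$, so $\psi=O(L)$. Partition $\mathcal Z$ into $O(L)$ parts on each of which $\psi$ varies by at most $1$. Let $Y$ be the maximum of $z^TWz$ on one part.

The coefficients $2z_iz_j$ are bounded by $b=8L^{4\eta}/N$. By (2), each variance is at most $2\bar v+2(L+1)\|z\|_\infty^2=O(L^2/N)$. Also $\mathbb EY\le2L$. By (F3), with the stated probability, $Y\le\mathbb EY+L^{1-\eta}$ on every part. It remains to bound the expectations.

First replace $Y$ by $\beta^{-1}\log\sum_z\exp(\beta z^TWz)$, with $\beta=NL^{\eta-1}$. Since $\log|\mathcal Z|\le5N\log L$, this costs $o(L)$. The third derivative of this function in one entry is $O(\beta^2b^3)$. Replace the entries one at a time by centered Gaussians of the same variance. By Taylor's formula, the total change in expectation is

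$$O\Big(\beta^2b^3\sum_{i<j}V_{ij}\Big)=O(L^{14\eta})=o(L).$$

The resulting Gaussian process has squared increments $2\sum_{i,j}V_{ij}(z_iz_j-z_i'z_j')^2$. By (2), replacing $V$ by $\bar vJ$ changes them by $O(L^{1+4\eta}/N)$. By (F4), this changes the expected maximum by $o(L)$.

Now let $\zeta$ be a standard Gaussian vector on $U^c$, and put $Y_z=2\sqrt{\bar v}\,\|z\|\,\zeta^Tz$. The squared increments of $Y_z$ exceed $2\bar v\sum_{i,j}(z_iz_j-z_i'z_j')^2$ by

$$2\bar v\big[(\|z\|^2-\|z'\|^2)^2+2(\|z\|\|z'\|-z^Tz')^2\big]\ge0.$$

By (F4) on each part, it suffices to bound $\mathbb E\max_{\mathcal Z}(Y_z+\psi(z))$. Since $\zeta^Ty_0=0$, completing the square gives

$$Y_z+\psi(z)\le a^TZa+2\sqrt{\bar v}\,|\zeta^TZa|+\bar v\|z\|^2\zeta^TZ\zeta-z^T\Sigma z.$$

The second term has mean $O(1)$. The variable $\bar v\zeta^TZ\zeta$ has mean at most $\bar v\operatorname{tr}Z$ and standard deviation $O(L/\sqrt N)$. Finally, by (2),

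$$z^T\Sigma z\ge\sum_{i,j}z_i^2V_{ij}Z_{jj}\ge\bar v\|z\|^2\operatorname{tr}Z-(L+1)\|z\|_\infty\sqrt N/\theta.$$

The last term is $O(L^{2\eta})=o(L)$, which proves the lemma. ∎

### 4) Proof of Proposition 1

Take $x$ from Lemma 1. Its first $m$ nodes lie in a tree of $H$ with at most $rm$ nodes. If $n\le L^{2-\eta}$, take $u=x$ and we are done. Otherwise $N>L^{2-\eta}$, and we let $u$ be the restriction of $x$ to $S=\{v_1,\dots,v_s\}$.

*Decomposition.* Divide the ranks in $(s,\min\{n,N_*\}]$ into classes $(m_{l-1},m_l]$. Here $m_0=s$, $m_1=\max\{2s,\lfloor\|x\|_\infty^{-2}\rfloor\}$, later endpoints double, and the last endpoint is truncated. By Lemma 1, there are $O(\log^3L)$ classes, and $x_{v_i}^2\le8/m_l$ for all $i>m_{l-1}$.

Split each class into $\lceil\log L\rceil$ groups. Let $z_1,\dots,z_q$ be the restrictions of $x$ to the groups, listed class by class, so $q=O(\log^4L)$. Since $W$ has zero diagonal, averaging over uniformly random splits shows that some split satisfies

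$$\sum_kz_k^TWz_k\le\|W\|/\lceil\log L\rceil=o(L).$$

Let $z_*$ be the restriction of $x$ to the ranks above $N_*$, and put $y=x-u=\sum_kz_k+z_*$. Let $U_k$ be the union of $S$ and the first $k$ groups. Define $w^{(k)}$ and $h^{(k)}$ by (15), using $z_k$, its group, $U_k$, and the endpoint $m$ of its class. Then

$$y^TWy=\sum_kz_k^TWz_k+2\sum_ky^Tw^{(k)}+z_*^TWz_*.$$

The vector $w^{(k)}-h^{(k)}$ has norm at most $3L$. It is supported on the $O(\rho^2m/\kappa^2)=O(mL^{-2\eta})$ nodes outside $U_k$ with $t_j>\kappa$, and $y_j^2\le8/m$ at these nodes. Its inner product with $y$ is thus $O(L^{1-\eta})$. With $a_0=[Xu]_{S^c}$ and $a_k=a_{k-1}+h^{(k)}$, we obtain

$$\begin{aligned}x^T(X-\lambda'I)x\le{}&u^T(X-\lambda'I)u-\sum_kz_k^T\Sigma z_k\\&+\big[z_*^TWz_*+2y^Ta_q-y^TCy-z_*^T\Sigma z_*\big]+o(L).\end{aligned} \tag{16}$$

*Applying Lemma 2.* The data at step $k$ are specified by a labelled tree $F\subset H$ with at most $rm$ nodes. The labels record the value, class and group of each of the first $m$ nodes. Fix any labelled tree that meets the hypotheses of the lemma. Condition on $F\subset H$ and on all pairs touching $U_{k-1}$. This fixes $a_{k-1}$, while $h^{(k)}$ uses no pair touching $U_{k-1}$, so Lemma 2 applies.

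By (13), summing over the trees and over $m$ and $k$ gives total failure probability $o(1)$. Iterating the lemma with the Euclidean triangle inequality yields

$$\|Z^{1/2}a_q\|\le\Big(a_0^TZa_0+\sum_kz_k^T\Sigma z_k\Big)^{1/2}+qL^{1/2-\eta/4}.$$

The expression in parentheses is $O(L)$, so

$$a_q^TZa_q\le a_0^TZa_0+\sum_kz_k^T\Sigma z_k+o(L)\le KL. \tag{17}$$

*Applying Lemma 3.* We claim that the bracket in (16) is at most $a_q^TZa_q+o(L)$. If $z_*=0$, this follows by completing the square. Otherwise $|U_q|=N_*$, and the number of choices for $U_q$ and its labels is at most

$$\binom N{N_*}L^{5N_*}=\exp\big(O(NL^{-4\eta}\log L)\big).$$

For each choice, condition on the pairs touching $U_q$. They determine $a_q$ and are independent of the entries used in Lemma 3. Apply that lemma whenever $a_q^TZa_q\le KL$. A union bound proves the claim with probability $1-o(1)$.

Substituting the claim and (17) into (16) gives (14). ∎

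### 5) From trees to disjoint test vectors

We may assume $\Lambda<L$. Take $\Lambda<\lambda\le2L$. For a unit vector $u$ with support $S$, define

$$\Phi_u=\max\big\{t^2u^TXu+2t\,y^TXu+y^T(M+\Sigma_S(\lambda))y:\ y|_S=0,\ t^2+\|y\|^2=1\big\}. \tag{18}$$

Each maximized function is affine and $\sqrt2$-Lipschitz in $\xi$, with mean at least $-L$. Completing the square shows that $\Phi_u\ge\lambda$ if and only if $T_\lambda(u)\ge\lambda$. It also shows that $\Phi_u<\lambda'$ implies $u^T(X-\lambda'I)u+u^TXZXu\le0$.

Put $\pi=\mathbb P(\Phi_u\ge\lambda+\theta)$ and $\pi_0(u)=\mathbb P(\Phi_u\ge\lambda)$. We claim that

$$\pi\le e^{-cL^2}\pi_0(u). \tag{19}$$

By (5), $\pi_0(u)\le1/2$, so (F1) gives $\pi\le4e^{-\theta^2/8}$. Assume $\pi>0$. Sample $\xi$ conditionally on $\Phi_u\ge\lambda+\theta$. Then, independently with probability $\nu=\delta/10$, resample each coordinate from its original law. The previously maximizing affine function now has conditional mean at least

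$$(1-\nu)(\lambda+\theta)-\nu L\ge\lambda+\theta/2.$$

By Hoeffding's inequality, the new sample satisfies $\Phi_u\ge\lambda$ with probability at least $1-\nu/2$.

The conditioned law has relative entropy $\log(1/\pi)$ with respect to the original product law. After resampling, this is at most $(1-\nu)\log(1/\pi)$, by Shearer's argument. Indeed, convexity bounds it by the average relative entropy of the retained coordinates. In the chain rule, each coordinate is retained with probability $1-\nu$, and conditioning on fewer predecessors can only decrease its term.

The data-processing inequality for the event $\{\Phi_u\ge\lambda\}$ now gives

$$(1-\nu/2)\log(1/\pi_0(u))\le(1-\nu)\log(1/\pi)+\log2.$$

Hence $\pi\le4\pi^{\nu/2}\pi_0(u)$, which proves (19).

Consider all pairs $(F,u)$, where $F$ is a tree with at most $k_0$ nodes and $u$ is a normalized nonzero $\mathcal Q$-valued vector supported on it. Forcing $F\subset H$ changes $\Phi_u$ by at most $\sqrt{2k_0}\le\theta$. By (19), the probability that some pair has $F\subset H$ and $\Phi_u\ge\lambda'$ is at most

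$$e^{-cL^2}\sum_{(F,u)}\mathbb P(F\subset H)\,\pi_0(u). \tag{20}$$

To bound the sum, select a pair with the largest $\pi_0(u)$, discard all pairs whose vectors share a support node with it, and repeat. By (13), each round discards weight at most $k_0L^{8k_0}=e^{o(L^2)}$. The selected vectors have disjoint supports, so their values of $\pi_0$ sum to at most $1/2$ by (5). Thus (20) is $o(1)$.

Proposition 1 gives $\lambda_{\max}(X)\le\lambda+2\theta+o(L)$ with probability $1-o(1)$. The same holds for $-X$. Applying (F1) and letting $\lambda\downarrow\Lambda$ proves the upper bound in (10). ∎

## APPENDIX C: THE LOWER BOUND IN THEOREM 1

Put $\tau=\mathbb E\|X\|+\theta$, $\mu=\tau+2\theta$ and $\lambda=\mu+2\theta$. We verify feasibility and (5) at $\lambda$. The argument for $-X$ is identical.

### 1) The mean resolvent

Fix $S$ with $S^c\ne\emptyset$. In this step, all matrices are restricted to $S^c$. Define

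$$\chi=1_{\{\|X\|\le\tau\}},\quad G=(\mu I-X)^{-1},\quad\bar G=\mathbb E[\chi G],\quad\sigma_i=\sum_jV_{ij}G_{jj},\quad\bar\Sigma=\operatorname{diag}(\mathbb E[\chi\sigma_i]).$$

We use $G$ only where $\|X\|\le\tau+2$. There $(3L)^{-1}I\preceq G\preceq\theta^{-1}I$. Also $\mathbb P(\|X\|>\tau-1)\le e^{-cL^2}$ by (F1). We claim that

$$\|\mathbb E[\chi GW]-\bar G\bar\Sigma\|=O(1/L). \tag{21}$$

Fix unit vectors $b,y$ and put $w=Gb$. For $e=\{i,j\}$, let

$$E_e=e_ie_j^T+e_je_i^T,\qquad t_e=(|w_i|+|w_j|)(|y_i|+|y_j|).$$

By Cauchy–Schwarz and (11), $\sum_eV_et_e=O(L)$.

Let $D_ef=(1-2A_e)(f|_{\xi_e=1}-f|_{\xi_e=0})$, so that $\mathbb E[W_ef]=V_e\,\mathbb E[D_ef]$. We apply this to $f_e=\chi b^TGE_ey$. Write $G^0,G^1$ for the two values of $G$. The resolvent identity gives

$$\|G^k-G\|=O(L^{-2}),\qquad\|G^kb-w\|=O\big((|w_i|+|w_j|)/L\big).$$

If $\|X\|\le\tau-1$, it follows that

$$D_ef_e=b^TG^1E_eG^0E_ey=w^TE_eGE_ey+O(L^{-2}t_e).$$

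If $\tau-1<\|X\|\le\tau+1$, both $D_ef_e$ and $w^TE_eGE_ey$ are $O(t_e)$. If $\|X\|>\tau+1$, then $D_ef_e=0$. Since $\sum_eV_eE_eGE_e=\operatorname{diag}(\sigma)+V\circ G$, summation gives

$$b^T\mathbb E[\chi GW]y=\mathbb E\big[\chi w^T(\operatorname{diag}(\sigma)+V\circ G)y\big]+O(1/L).$$

The absolute row sums of $V\circ G$ are at most $\sqrt2L\|G\|=O(1)$, so this matrix contributes $O(1/L)$.

On the convex set $\{\|X\|\le\tau\}$, the function $\sigma_i$ is convex and $O(L)$. Its gradient has norm at most $\sqrt2\|G\|^2(\sum_jV_{ij}^2)^{1/2}=O(1/L)$. The supremum of its tangent planes is a convex $O(1/L)$-Lipschitz extension. Applying (F1) to this extension gives $\mathbb E[\chi(\sigma_i-\bar\Sigma_{ii})^2]=O(1)$. By Cauchy–Schwarz, replacing $\operatorname{diag}(\sigma)$ by $\bar\Sigma$ costs $O(1/L)$. This proves (21).

Combining (21) with $G(\mu I-M-W)=I$ and $\|\bar G^{-1}\|=O(L)$ gives

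$$\|\mu I-M-\bar\Sigma-\bar G^{-1}\|=O(1).$$

Hence $\lambda I-M-\bar\Sigma\succeq\bar G^{-1}+\theta I\succeq(1+c)\bar G^{-1}$. Therefore $\bar\Sigma$ is feasible for $(S,\lambda)$, and

$$\bar G\succeq(1+c)\,Z_S(\lambda). \tag{22}$$

### 2) A successful test forces a large eigenvalue

We return to full matrices. Fix a unit vector $u$ with support $S$, and condition on an outcome of the pairs touching $S$ for which $T_\lambda(u)\ge\lambda$. This fixes $a=[Xu]_{S^c}$ and leaves the law of $G$ unchanged.

If $a=0$, then $\|X\|\ge u^TXu\ge\lambda$. Otherwise $\chi a^TGa$ lies in $[0,\|a\|^2/\theta]$ and has mean $a^T\bar Ga\ge c\|a\|^2/L$. By (22), it is at least $a^TZ_S(\lambda)a>0$ with probability bounded below by a positive constant. On that event, $x=u+Ga$ satisfies

$$x^T(X-\mu I)x=u^TXu-\mu+a^TGa\ge T_\lambda(u)-\mu>0.$$

Thus $\mathbb P(\|X\|>\mu\mid T_\lambda(u)\ge\lambda)\ge c$.

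Suppose that (5) fails. Pass to a subfamily for which $Y=\sum_\alpha1_{\{T_\lambda(u_\alpha)\ge\lambda\}}$ has mean in $(1/2,3/2]$. Each pair of nodes touches at most two supports. In the orthogonal expansion in products of the centered $\xi_e$, each nonconstant basis function therefore occurs in at most two summands of $Y$. Hence $\operatorname{Var}Y\le2\,\mathbb EY$ and $\mathbb EY^2\le6$. It follows that

$$c/2\le\mathbb E\big[Y1_{\{\|X\|>\mu\}}\big]\le\sqrt{6\,\mathbb P(\|X\|>\mu)}=o(1),$$

a contradiction. So $\Lambda\le\lambda$, which completes the proof of (10) and of Theorem 1. ∎

## APPENDIX D: PROOF OF COROLLARY 1

Taking $\Sigma=\sqrt N I$ shows that $\Lambda_0\le3N$. Let $\lambda=\Lambda_0+1$, $\Sigma=\Sigma_\emptyset(\lambda)$ and $C=\lambda I-M-\Sigma$. Since $Z_S\preceq(C_{S^c})^{-1}\preceq(C^{-1})_{S^c}$,

$$\mathbb E\,T_\lambda(u)\le u^T(M+\Sigma)u+(Mu)^T(C_{S^c})^{-1}(Mu)\le\lambda.$$

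The last step is positivity of the Schur complement of $C$.

As $T_\lambda(u)\ge-N$, we obtain $\mathbb P(T_\lambda(u)<\lambda+1)\ge1/(5N)$. This event implies $\Phi_u<\lambda+1$, with $\Phi_u$ as in (18). By (F1), the median of $\Phi_u$ is at most $\lambda+O(\sqrt{\log N})$. A second application gives $\mathbb P(\Phi_u\ge\tilde\lambda)\le1/(2N)$ for $\tilde\lambda=\lambda+K\sqrt{\log N}$, with $K$ absolute.

Since $\Sigma_S$ decreases in $\lambda$, the event $T_{\tilde\lambda}(u)\ge\tilde\lambda$ implies $\Phi_u\ge\tilde\lambda$. A family in (5) has at most $N$ members, so $\Lambda\le\tilde\lambda$. The limit follows from Theorem 1 with $\gamma=1/2$. ∎

## APPENDIX E: PROOFS OF THEOREM 2 AND COROLLARY 2

Let $p=\max\{\epsilon_1,\epsilon_2\}$. As in Appendix A, it suffices to show $|\mathbb E\|X\|-\Lambda_1|\le8\theta$.

Suppose that $D$ is diagonal and $C=D-M_{S^c}\succeq\theta I$. Then $D\succeq\theta I$ and $C^{-1}-D^{-1}=C^{-1}M_{S^c}D^{-1}$. The columns of $M$ have norm at most $L\sqrt{2p}$, so

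$$\max_{i,j}|[C^{-1}-D^{-1}]_{ij}|=O(\sqrt p/L). \tag{23}$$

Note also that $p\le\exp(-L^{1/3})$ when $L\le\log N$.

*Upper bound.* We may assume $\Lambda_1<L$. Let $g$ satisfy (7) with $\lambda\le L$. By (23), the matrix $C=(\lambda+\theta)I\mp M-\operatorname{diag}(Pg)$ satisfies

$$[C^{-1}]_{jj}\le\frac1{\lambda+\theta-[Pg]_j}+o(1/L)\le\frac1{\lambda-[Pg]_j}\le g_j.$$

Thus $\operatorname{diag}(Pg)$ is feasible at $\lambda+\theta$ for both signs. If $L>\log N$, Corollary 1 and (10) give $\mathbb E\|X\|\le\lambda+5\theta$.

Suppose instead that $L\le\log N$, and apply Proposition 1 at level $\lambda+\theta$. Its matrix $Z$ has $Z_{jj}\le g_j$. The vector $Xu$ has at most $L^4$ nonzero entries, so by (23) the off-diagonal part of $Z$ contributes $o(1)$ to (14).

Put $k=\lceil L^{2-\eta/2}\rceil$. Condition on $H$ containing a fixed tree with node set $U$, where $|U|\le k_0$. The probability of $k$ further edges inside $U$ is at most $(k_0^2p)^k$. Next,

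$$\mathbb P\Big(\sum_{j\notin U}([\Xi1_U]_j-1)_+\ge k\Big)\le k(2L^2k_0)^k(kk_0p)^k.$$

To see this, choose at most $k$ outside nodes with one edge each to $U$, and then $k$ further edges from these nodes to $U$. The two probabilities sum to at most $p^{k/2}$. Moreover, $k_0=o(k)$ and $k\log(1/p)\gg\log N$, because $(2-\eta/2)/(3-10\eta)>2/3$. By (13), with probability $1-o(1)$ neither event occurs for any such tree of $H$.

For the tree in Proposition 1, delete all edges inside $U$. Also delete all edges from $U$ to outside nodes that have at least two neighbours in $U$. At most $4k$ edges are deleted, so the resulting matrix $X'$ satisfies $\|X-X'\|=o(L)$. Moreover,

$$u^TX'u=0,\qquad\sum_jZ_{jj}[X'u]_j^2\le\sum_iu_i^2[\Xi g]_i.$$

By (7), all $[\Xi g]_i$ are at most $\lambda$ with probability at least $1/4$. Applying (14) to both signs gives $\|X\|\le\lambda+3\theta+o(L)$ with probability at least $1/4-o(1)$. By (F1), again $\mathbb E\|X\|\le\lambda+5\theta$.

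*Lower bound.* Let $\lambda=\mathbb E\|X\|+6\theta$, which exceeds $\Lambda$ by (10). Let $\sigma_j$ be the minimum of $[\Sigma_S(\lambda)]_{jj}$ over both signs and all $S$ with $|S|\le1$ and $j\notin S$. Put $g_j=1/(\lambda+\theta-\sigma_j)\le1/\theta$.

For each such sign and $S$, the inequality $[C^{-1}]_{jj}\ge1/C_{jj}$ gives $g_j\le[Z_S(\lambda)]_{jj}$ outside $S$. Hence $[Vg]_j\le\sigma_j+1/\theta$, and $[Pg]_j\le\sigma_j+o(L)$. The first two conditions in (7) therefore hold at $\lambda+2\theta$.

If $L>\log N$, Bernstein's inequality gives $\mathbb P([\Xi g]_i>\lambda+2\theta)\le e^{-cL^2}$, so the third condition holds too.

If $L\le\log N$, node $i$ has at most $L^4$ errors with probability $1-o(1/N)$. On that event, (23) applied to $Z_{\{i\}}(\lambda)^{-1}+\theta I$ gives $T_\lambda(e_i)\ge[\Xi g]_i-o(1)$. By (5), the sum in the third condition is at most $1/2+o(1)$. Thus $\Lambda_1\le\mathbb E\|X\|+8\theta$, which proves Theorem 2. ∎

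*Proof of Corollary 2.* All row sums of $P$ equal $\bar d$. Replacing every coordinate of $g$ by its minimum preserves (7). For the first condition, evaluate at a minimizing coordinate; the other two are monotone in $g$. Writing $g_i=1/t$, we obtain

$$\Lambda_1=\inf_{t>0}\max\{t+\bar d/t,\ \|M\|+\bar d/t,\ \Delta/t\}.$$

At $t=w$, the maximum equals $w+\bar d/w$. For $t>w$, the first term is larger than this value. For $t<w$, the first, second or third term is larger, according as $w^2$ equals $\bar d$, $\|M\|^2$ or $\Delta-\bar d$. ∎

## REFERENCES

[1] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] J. Miettinen, S. A. Vorobyov, and E. Ollila, "Modelling and studying the effect of graph errors in graph signal processing," *Signal Process.*, vol. 189, 2021.

[3] X. Wang, E. Ollila, and S. A. Vorobyov, "Graph neural network sensitivity under probabilistic error model," in *Proc. EUSIPCO*, 2022.

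[4] X. Wang, E. Ollila, and S. A. Vorobyov, "Graph convolutional neural networks sensitivity under probabilistic error model," arXiv:2203.07831.

[5] R. Latała, R. van Handel, and P. Youssef, "The dimension-free structure of nonhomogeneous random matrices," *Invent. Math.*, vol. 214, 2018.

[6] R. Latała and W. Świątkowski, "Norms of randomized circulant matrices," *Electron. J. Probab.*, vol. 27, 2022.

[7] R. Latała, "On the spectral norm of Rademacher matrices," arXiv:2405.13656.

[8] Y. Fang, "Dimension-free spectral norm bound for weighted Rademacher matrices," preprint, Hexagon 2611.01405, 2026.

[9] R. Meller, "Two-sided estimates for the spectral norm of matrices with independent entries," arXiv:2612.28522, 2026.

[10] M. Krivelevich and B. Sudakov, "The largest eigenvalue of sparse random graphs," *Combin. Probab. Comput.*, vol. 12, 2003.

[11] J. Alt, R. Ducatez, and A. Knowles, "Extremal eigenvalues of critical Erdős–Rényi graphs," *Ann. Probab.*, vol. 49, 2021.

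[12] K. Tikhomirov and P. Youssef, "Outliers in spectrum of sparse Wigner matrices," *Random Struct. Algorithms*, vol. 58, 2021.

[13] R. Geng, Z. He, D.-Z. Liu, and G. Zou, "BBP transition for deformed inhomogeneous random matrices," arXiv:2610.24796, 2026.

[14] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, vol. 34, 2024.

[15] A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel, "Matrix concentration inequalities and free probability II. Two-sided bounds and applications," arXiv:2406.11453.

[16] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, vol. 121, 1999.

[17] J. Friedman, J. Kahn, and E. Szemerédi, "On the second eigenvalue of random regular graphs," in *Proc. STOC*, 1989.

[18] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, 2006.

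[19] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213, 2005.

[20] A. M. Khorunzhy, B. A. Khoruzhenko, and L. A. Pastur, "Asymptotic properties of large random matrices with independent entries," *J. Math. Phys.*, vol. 37, 1996.

[21] M. Talagrand, "A new look at independence," *Ann. Probab.*, vol. 24, 1996.

[22] S. Boucheron, G. Lugosi, and P. Massart, "Concentration inequalities using the entropy method," *Ann. Probab.*, vol. 31, 2003.

[23] T. Klein and E. Rio, "Concentration around the mean for maxima of empirical processes," *Ann. Probab.*, vol. 33, 2005.

[24] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv:math/0510424, 2005.
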